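# Every phase pattern is a Talbot–Lau sinogram: range, stability and regularization in the continuum model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Talbot–Lau interferometer measures the derivative of the Radon transform of the phase object only modulo $2\pi$. We study this nonlinear operator in the continuum, for a planar parallel beam geometry and with the exact derivative in place of a finite difference. We prove that no tomographic consistency condition survives the reduction modulo $2\pi$: every measurable phase pattern is produced exactly by an object of arbitrarily small $C^{1/2}$ norm, supported in an arbitrarily thin ring at the edge of the field of view. The regularity is sharp. Objects with a concave modulus of continuity $\omega$ produce all patterns if and only if $\int_0^1\omega(h)^2h^{-2}\,dh=\infty$. We deduce a global Lipschitz stability estimate modulo invisible objects, and we show that one exposure per line cannot distinguish a nonnegative dark-field image from zero. We then consider regularization by the discrepancy principle. An $H^\nu$ penalty on the phase recovers all objects of finite penalty, as the noise vanishes and three phase steps are interlaced ever more finely, if and only if $\nu\ge1$. Total variation fails to recover a homogeneous disc of any positive contrast, although three phase steps determine the disc among all piecewise smooth objects.

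## 1. Introduction

We consider the constrained problem
$$
\min_x \Psi(x)\quad\text{subject to}\quad \|s(x)-b\|_2\le\sigma, \tag{1}
$$
where $\Psi$ is a regularization function, $b$ is the measured intensity, $\sigma$ is the noise level and $s$ is the forward model of Talbot–Lau tomography,
$$
s(\mu,\epsilon,\delta)=s_0e^{-R\mu}\left[1+v_0e^{-R\epsilon}\cos(\phi_0+\partial_pR\delta)\right]. \tag{2}
$$
The unknown $x=(\mu,\epsilon,\delta)$ consists of the absorption, dark-field and phase images. The intensity $s_0>0$, the visibility $v_0\in(0,1)$ and the reference phase $\phi_0$ are known, and $R$ is the Radon transform.

Cornelis and Vanroose [1] solve a discretization of (1)–(2) with their Sequential Projected Newton method. They use total variation for $\Psi$ and one exposure per line over a half turn, with $\phi_0$ cycling through three values. They take at least as many measurements as unknowns and leave the underdetermined case open. Here we ask what the data (2) determine when all lines are available, and whether the solution of (1) approximates the true object.

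Let $B\subset\mathbb R^2$ be the open unit disc. All images are real, integrable and zero outside $B$. With $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$, we write
$$
R\delta(\theta,p)=\int_{\mathbb R}\delta(pe_\theta+te_\theta^\perp)\,dt,\qquad P\delta=\partial_pR\delta ,
$$
where the derivative is taken in the sense of distributions on $\mathbb R$. The lines through $B$ are parametrized, up to a null set, by $Z=(0,\pi)\times(-1,1)$. We denote the norm of $L^q(Z)$ by $\|\cdot\|_q$.

Let $X$ be the space of images for which $P\delta$ is an integrable function. The Fourier slice theorem gives
$$
\|P\delta\|_2^2=\frac1{2\pi}\int_{\mathbb R^2}|\xi|\,|\hat\delta(\xi)|^2\,d\xi , \tag{3}
$$
so $X$ contains all images in $H^{1/2}(\mathbb R^2)$. The phase image enters (2) only through
$$
W\delta=e^{iP\delta}\in\mathcal U .
$$
Here $\mathcal U$ is the complete metric space of measurable functions $u:Z\to\mathbb C$ with $|u|=1$, equipped with the $L^1$ distance. We call its elements *patterns*. Identities between functions on $Z$ are understood almost everywhere.

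We have $W(\delta+\delta')=W\delta\,W\delta'$. Hence $\mathcal G=\{g\in X:Wg=1\}$ is an additive group, and we call its elements *ghosts*.

**Lemma 1.1.** *Let $\phi_1,\phi_2,\phi_3$ be real numbers that are distinct modulo $2\pi$. Two objects $(\mu,\epsilon,\delta)$ and $(\mu',\epsilon',\delta')$ with $\delta,\delta'\in X$ give the same data (2) for these three reference phases if and only if $\mu=\mu'$, $\epsilon=\epsilon'$ and $\delta-\delta'\in\mathcal G$. In that case they give the same data for every $\phi_0$.*

*Proof.* Put $A=e^{-R\mu}$ and $C=e^{-R\mu-R\epsilon}W\delta$. The three intensities are $s_0(A+v_0\operatorname{Re}(e^{i\phi_j}C))$. Three distinct points on a circle are not collinear, so the intensities determine $A$ and $C$. These in turn determine $R\mu$, $R\epsilon$ and $W\delta$, and $R$ is injective. The converse is immediate. ∎

The unwrapped phase is highly redundant. It satisfies the Helgason–Ludwig conditions [2], which say that
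$$
\int P\delta(\theta,p)\,p^k\,dp=-k\int\delta(z)\,(z\cdot e_\theta)^{k-1}dz \tag{4}
$$
is a trigonometric polynomial of degree less than $k$. One may therefore hope that fitting all views simultaneously, as in (1), resolves the multiples of $2\pi$ and compensates for missing phase steps.

Our main result, Theorem 2.5, shows that this redundancy is lost completely: $W$ maps onto $\mathcal U$. The theorem also determines exactly which moduli of continuity can be imposed on the object without destroying surjectivity. The idea is to write the desired phase, modulo $2\pi$, as a rapid oscillation with mean zero. Such an oscillation is produced by weak, slightly curved ripples in the object. Different ranges of directions are served by ripples of different frequencies, and this leads to the sharp condition on the modulus.

Section 2 derives the range theorem and its consequences, and Section 3 discusses related work. In Section 4 we study which regularization functions make (1) convergent. Section 5 gives conclusions and open questions.

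## 2. Derivation of the range theorem

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. We write
$$
[\delta]_\omega=\sup_{z\ne z'\in\mathbb R^2}\frac{|\delta(z)-\delta(z')|}{\omega(|z-z'|)}
$$
and let $C^\omega$ be the space of images for which this is finite. Since images vanish outside $B$, we have $\sup|\delta|\le\omega(1)[\delta]_\omega$. The decisive condition is
$$
\int_0^1\frac{\omega(h)^2}{h^2}\,dh=\infty . \tag{5}
$$
For $\omega(h)=h^\beta$ it holds exactly when $\beta\le1/2$.

We first compute the phase of a single ripple. Fix $|t_0|\le1$, $0<\ell\le1$ and real cutoffs $\chi_1\in C_c^\infty(-1,1)$, $\chi_2\in C_c^\infty(0,\ell)$. Fix also a real trigonometric polynomial $f(\tau)=\sum_{j\ne0}f_je^{ij\tau}$ with mean zero. Define a second real trigonometric polynomial $F(\tau)=\sum_{j\neq0}F_je^{ij\tau}$ by
$$
ij\sqrt{2\pi/|j|}\;e^{i\pi\operatorname{sgn}(j)/4}F_j=f_j. \tag{6}
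$$
Given a direction $\theta_0$, a curvature $\kappa$ and a frequency $N$, use the coordinates $y_1=z\cdot e_{\theta_0}$, $y_2=z\cdot e_{\theta_0}^\perp-t_0$ and set
$$
d(z)=\sqrt{\kappa/N}\;\chi_1(y_1)\chi_2(y_2)\,F\big(N(y_1+\kappa y_2^2/2)\big). \tag{7}
$$

**Lemma 2.1.** *Suppose that $0<\kappa\le1/10$, $N\kappa\ge1$ and $\Theta=(\theta_0,\theta_0+\ell\kappa)\subset(0,\pi)$. Then, uniformly on $Z$,*
$$
Pd(\theta,p)=\mathbf 1_\Theta(\theta)\left[\chi_1(p)\,\chi_2\Big(\frac{\theta-\theta_0}{\kappa}\Big)f\big(NS(\theta,p)\big)+O(\kappa)\right]+O\Big(\frac1{N\kappa}\Big).
$$
*For $\theta\in\Theta$, the function $S(\theta,\cdot)$ is affine with slope at least $1$. The implied constants depend only on $f,\chi_1,\chi_2$.*

*Proof.* Put $\vartheta=\theta-\theta_0$ and $\lambda=N\kappa$.

First let $|\sin\vartheta|\ge1/\sqrt2$. Along the line $(\theta,p)$, the phase $y_1+\kappa y_2^2/2$ is a quadratic polynomial with derivative $-\sin\vartheta+\kappa y_2\cos\vartheta$. On the support of $d$ this has absolute value at least $1/2$. Two integrations by parts in $Pd=R(e_\theta\cdot\nabla d)$ give $Pd=O(\sqrt\lambda\,N^{-2})=O(1/\lambda)$.

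In the remaining case $\alpha=\tan\vartheta$ satisfies $|\alpha|\le1$. The line is $y_1=q-\alpha y_2$, with $q=p/\cos\vartheta-\alpha t_0$. On this line
$$
y_1+\frac{\kappa y_2^2}{2}=S+\frac\kappa2\Big(y_2-\frac\alpha\kappa\Big)^2,\qquad S=q-\frac{\alpha^2}{2\kappa}.
$$
Differentiating the line integral with respect to $p$ gives
$$
Pd=\frac{\sqrt\lambda}{\cos\vartheta\,|\cos\vartheta|}\sum_jF_je^{ijNS}\int m_j(y)\,e^{ij\lambda(y-\alpha/\kappa)^2/2}\,dy,
$$
where $m_j(y)=(ij\chi_1+\chi_1'/N)(q-\alpha y)\,\chi_2(y)$.

For $m\in C_c^\infty(\mathbb R)$, real $L\ne0$ and any $y^*\in\mathbb R$, the Fresnel integral gives
$$
\int m(y)e^{iL(y-y^*)^2/2}dy=\sqrt{\frac{2\pi}{|L|}}\,e^{i\pi\operatorname{sgn}(L)/4}\,\frac1{2\pi}\int\hat m(\zeta)\,e^{i\zeta y^*}e^{-i\zeta^2/(2L)}d\zeta .
$$
The last integral, divided by $2\pi$, differs from $m(y^*)$ by at most $|L|^{-1}\int\zeta^2|\hat m(\zeta)|\,d\zeta$. This bound does not depend on $y^*$. The functions $m_j$ are supported in $(0,\ell)$ and uniformly bounded in $C^4$. Using (6) and $1/N\le1/\lambda$, we obtain
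$$
Pd=\frac{\chi_1(q-\alpha^2/\kappa)\,\chi_2(\alpha/\kappa)}{\cos\vartheta\,|\cos\vartheta|}\,f(NS)+O(1/\lambda).
$$
The first term vanishes unless $0<\tan\vartheta<\ell\kappa$, and for $\theta\in(0,\pi)$ this implies $\theta\in\Theta$. On $\Theta$ we have
$$
q-\alpha^2/\kappa=p+O(\kappa),\qquad \alpha/\kappa=\vartheta/\kappa+O(\kappa),\qquad \cos\vartheta=1+O(\kappa).
$$
Finally, $\partial_pS=1/\cos\vartheta\ge1$ on $\Theta$. ∎

Thus a ripple with amplitude $a$ and frequency $N$ controls a range of directions of length about $Na^2$. The next lemma shows that under (5) these ranges can be made to add up to any length.

**Lemma 2.2.** *If $\omega$ satisfies (5), there are numbers $a_k\ge0$ such that*
$$
\sum_{k\ge0}a_k\min(1,2^kh)\le\omega(h)\quad\text{for all }h\ge0,\qquad\text{and}\qquad\sum_{k\ge0}2^ka_k^2=\infty .
$$

*Proof.* Let $\tilde\omega$ be the piecewise linear interpolant of $\omega$ at the points $2^{-k}$, $k\ge0$, continued as a constant for $h\ge1$. It is concave, and $\tilde\omega\le\omega$. Let $2^ka_k$ be the drop of its slope at $2^{-k}$. Integrating $\tilde\omega'$ from $0$ gives $\tilde\omega(h)=\sum_ka_k\min(1,2^kh)$. In particular,
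$$
2^{j/2}\omega(2^{-j})=\sum_k2^{-|j-k|/2}\,2^{k/2}a_k .
$$
If $\sum_k2^ka_k^2$ were finite, Young's inequality would give $\sum_{j\ge0}2^j\omega(2^{-j})^2<\infty$. This sum is an upper bound for the integral in (5), a contradiction. ∎

For the next two lemmas we assume (5) and fix an open set $\Omega\subset B$. Let $Z_\Omega\subset Z$ be the open set of lines that meet $\Omega$.

We call a closed rectangle $Q=[\theta_-,\theta_+]\times I\subset Z$ *admissible* if there are $t_0$ and $0<\ell\le1$ such that
$$
pe_\theta+te_\theta^\perp\in\Omega\qquad\text{for all }(\theta,p)\in Q,\ t\in[t_0,t_0+\ell].
$$
Each point of $Z_\Omega$ has a neighbourhood in which all closed rectangles are admissible.

**Lemma 2.3.** *Let $Q$ be admissible, $v\in[0,1]$ and $\eta>0$. There are $d\in C_c^\infty(\Omega)$ and a measurable set $E\subset Q$ such that*
$$
[d]_\omega\le\eta,\qquad \big||E|-v|Q|\big|\le\eta,\qquad \|Pd-2\pi(v\mathbf 1_Q-\mathbf 1_E)\|_2\le\eta .
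$$

*Proof.* We choose three parameters in order: a small $\eta'>0$, a small $\gamma>0$ and a large integer $k_0$.

Let $f_*$ be the $2\pi$-periodic function that equals $2\pi(v-1)$ on $[0,2\pi v)$ and $2\pi v$ on $[2\pi v,2\pi)$. It has mean zero. Let $f$ be a Fejér mean of $f_*$ such that $|f-f_*|^2$ has mean at most $\eta'$. Then $f$ has mean zero and $|f|\le2\pi$.

Choose $\chi_1$ and $\chi_2$ with values in $[0,1]$, compactly supported in the interiors of $I$ and $[0,\ell]$ respectively. We require each to equal $1$ except on a fraction $\eta'$ of its interval. Below, $C$ may depend on $Q,f,\chi_1,\chi_2$, but not on $\gamma$ or $k_0$.

With $a_k$ from Lemma 2.2, let
$$
K=\{k\ge k_0:2^ka_k^2\ge2^{-k/2}\},\qquad N_k=2^k,\qquad \kappa_k=\gamma^2\min(1,2^ka_k^2).
$$
The indices outside $K$ contribute a finite amount to $\sum_k2^ka_k^2$, so $\sum_{k\in K}\kappa_k=\infty$. For $k\in K$ we have $\kappa_k\le\gamma^2$ and $N_k\kappa_k\ge\gamma^22^{k/2}$. Hence Lemma 2.1 applies when $\gamma$ is small and $k_0$ is large.

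Starting at $\theta_-$, lay down adjacent intervals $\Theta_k=(\theta_k,\theta_k+\ell\kappa_k)$ for successive $k\in K$. Stop just before passing $\theta_+$. This happens after finitely many steps and leaves an interval of length at most $\gamma^2$ uncovered. Let $d_k$ be the ripple (7) with parameters $\theta_k,\kappa_k,N_k$, and let $d=\sum d_k$. By admissibility, $d\in C_c^\infty(\Omega)$.

Since $\sqrt{\kappa_k/N_k}\le\gamma a_k$, we have $|d_k|\le C\gamma a_k$ and $|\nabla d_k|\le C\gamma2^ka_k$. Lemma 2.2 therefore gives
$$
[d]_\omega\le C\gamma .
$$

Let $S_k$ be the function that Lemma 2.1 provides for $d_k$, and put
$$
E=\bigcup_k\big\{(\theta,p)\in\Theta_k\times I:\ N_kS_k(\theta,p)\in[0,2\pi v)+2\pi\mathbb Z\big\}.
$$
On $\Theta_k\times I$ we then have $2\pi(v-\mathbf 1_E)=f_*(N_kS_k)$.

For fixed $\theta\in\Theta_k$, the map $p\mapsto N_kS_k$ is affine with slope at least $2^{k_0}$. The average over $I$ of a bounded $2\pi$-periodic function of $N_kS_k$ thus differs from its mean over a period by $O(2^{-k_0})$. This gives
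$$
\big||E|-v|Q|\big|\le C(\gamma^2+2^{-k_0}).
$$
The same observation applies to $|f-f_*|^2$.

We now sum the formula of Lemma 2.1 over $k$. The errors $O(\kappa_k)$ have disjoint supports, and the errors $O(1/(N_k\kappa_k))$ add up to at most $C\gamma^{-2}2^{-k_0/2}$. Moreover $|\chi_1\chi_2f-f_*|\le2\pi(1-\chi_1\chi_2)+|f-f_*|$. Including the uncovered part of $Q$, we find
$$
\|Pd-2\pi(v\mathbf 1_Q-\mathbf 1_E)\|_2\le C_0\sqrt{\eta'}+C\gamma+C\gamma^{-2}2^{-k_0/2},
$$
with an absolute constant $C_0$. Choosing $\eta'$, then $\gamma$, then $k_0$ completes the proof. ∎

The set $E$ disappears when we exponentiate. This gives approximate solutions of $Wd=u$.

**Lemma 2.4.** *Let $u\in\mathcal U$ equal $1$ outside $Z_\Omega$, and let $\eta>0$. There is $d\in C_c^\infty(\Omega)$ with $[d]_\omega\le\eta$, $\|Wd-u\|_1\le\eta$ and*
$$
\|Pd\|_1\le2\|u-1\|_1+\eta,\qquad \|Pd\|_2^2\le2\pi\|u-1\|_1+\eta .
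$$

*Proof.* The set $Z_\Omega$ is a countable union of nonoverlapping admissible rectangles. We approximate a measurable argument of $u$ by step functions. It then suffices to treat a pattern that equals a constant $e^{2\pi iv_Q}$, with $v_Q\in[0,1]$, on each of finitely many nonoverlapping admissible rectangles $Q$, and equals $1$ elsewhere.

Apply Lemma 2.3 to each rectangle with a tolerance tending to zero, and let $d$ be the sum of the resulting functions. Put
$$
\psi=2\pi\sum_Q(v_Q\mathbf 1_Q-\mathbf 1_{E_Q}).
$$
Then $e^{i\psi}=u$, while $[d]_\omega\to0$ and $\|Pd-\psi\|_2\to0$. In particular $\|Wd-u\|_1\to0$. Since $|E_Q|\to v_Q|Q|$, we also have
$$
\|\psi\|_1\to4\pi\sum_Qv_Q(1-v_Q)|Q|,\qquad \|\psi\|_2^2\to4\pi^2\sum_Qv_Q(1-v_Q)|Q| .
$$
It remains to use $|e^{2\pi iv}-1|=2\sin\pi v\ge2\pi v(1-v)$. For $v\le1/2$ this inequality follows from $\sin t\ge t-t^3/6$, and for $v\ge1/2$ it follows by symmetry. ∎

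We can now prove the main result.

**Theorem 2.5 (range).** *Let $\omega$ be a modulus.*

*(i) Suppose that (5) holds. Let $\Omega\subset B$ be open, let $u\in\mathcal U$ equal $1$ on the lines that miss $\Omega$, and let $\eta>0$. Then there is $\delta\in C^\omega\cap H^{1/2}(\mathbb R^2)$, vanishing outside $\Omega$, such that*
$$
W\delta=u,\qquad [\delta]_\omega\le\eta,\qquad \|P\delta\|_1\le2\|u-1\|_1+\eta .
$$

*(ii) Suppose that (5) fails. Then $C^\omega\subset X$, and $W(C^\omega)$ is a meagre subset of $\mathcal U$.*

*In particular, $W$ maps $C^\omega\cap X$ onto $\mathcal U$ if and only if (5) holds.*

*Proof.* (i) Let $\eta_k=4^{-k-1}\eta$ and $u_0=u$. Given $u_k$, take $d_k$ from Lemma 2.4 with tolerance $\eta_k$, and put $u_{k+1}=u_k\overline{Wd_k}$. The function $Pd_k=R(e_\theta\cdot\nabla d_k)$ vanishes outside $Z_\Omega$. Hence $u_{k+1}=1$ there, and the construction can continue.

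For $k\ge1$ we have $\|u_k-1\|_1\le\eta_{k-1}=4\eta_k$. Consequently
$$
\|Pd_k\|_1\le9\eta_k,\qquad \|Pd_k\|_2^2\le(8\pi+1)\eta_k .
$$
The series $\delta=\sum_kd_k$ converges in $C^\omega$, with $[\delta]_\omega\le\eta/3$. By (3) it also converges in $H^{1/2}$, and $P\delta=\sum_kPd_k$ in $L^2(Z)$. Since
$$
W(d_0+\dots+d_k)=u\,\overline{u_{k+1}}\to u\quad\text{in }L^1(Z),
$$
we get $W\delta=u$. Finally,
$$
\|P\delta\|_1\le2\|u-1\|_1+\eta_0+9\sum_{k\ge1}\eta_k=2\|u-1\|_1+\eta .
$$

(ii) By (3) and Plancherel's theorem, $\|P\delta\|_2^2$ is a constant multiple of
$$
\int_{\mathbb R^2}\int_{\mathbb R^2}|\delta(z+h)-\delta(z)|^2\,dz\,\frac{dh}{|h|^3}.
$$
On a closed ball of $C^\omega$, the inner integral is at most a constant times $\omega(\min(|h|,2))^2$. When (5) fails, this bound is integrable against $|h|^{-3}dh$. Thus $C^\omega\subset X$.

By the Arzelà–Ascoli theorem, every sequence in the ball has a subsequence converging uniformly to an element of the ball. By dominated convergence, the corresponding phases converge in $L^2(Z)$. So $W$ maps the ball to a compact subset of $\mathcal U$.

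Compact subsets of $\mathcal U$ have empty interior. Indeed, multiply a pattern by $e^{inp}$, $n=1,2,\dots$, on a small rectangle. The resulting sequence stays close to the pattern and converges weakly to zero on the rectangle, so no subsequence converges in $\mathcal U$. Hence $W(C^\omega)$ is meagre, and by Baire's theorem it is not all of $\mathcal U$.

The last assertion follows by taking $\Omega=B$ in (i). ∎

The norm bound in (i) shows that a nearly invisible object is always close to an exactly invisible one. Neither smallness nor additional smoothness is needed.

**Theorem 2.6 (stability modulo ghosts).** *The operator $W$ induces a group isomorphism from $X/\mathcal G$ onto $\mathcal U$. For all $\delta,\delta'\in X$,*
$$
\|W\delta-W\delta'\|_1\ \le\ \inf_{g\in\mathcal G}\|P(\delta-\delta'-g)\|_1\ \le\ 2\,\|W\delta-W\delta'\|_1 .
$$

*Proof.* Surjectivity is part of Theorem 2.5, and the first inequality follows from $|e^{it}-1|\le|t|$. For the second, apply Theorem 2.5(i) with $\Omega=B$, $\omega(h)=\sqrt h$ and $u=W(\delta-\delta')$. Call the resulting image $d$. Then $g=\delta-\delta'-d$ is a ghost, and $\|Pd\|_1\le2\|W\delta-W\delta'\|_1+\eta$. Let $\eta\to0$. ∎

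A ring $\{\rho<|z|<1\}$ meets every line in $Z$. We call an image in $X$ that vanishes outside such a ring a *coating*.

**Corollary 2.7.** *Let $\mu,\epsilon$ be images and let $\delta\in X$. In each statement below, the coating $d$ can be chosen arbitrarily thin and arbitrarily small in $C^{1/2}$.*

*(i) For every $\delta'\in X$ there is a coating $d$ such that $s(\mu,\epsilon,\delta+d)=s(\mu,\epsilon,\delta')$ for all reference phases.*

*(ii) Fix a measurable reference phase $\phi_0$ on $Z$, so that there is one exposure per line. For every measurable $b$ with*
$$
|b\,e^{R\mu}/s_0-1|\le v_0e^{-R\epsilon} \tag{8}
$$
*there is a coating $d$ such that $s(\mu,\epsilon,\delta+d)=b$.*

*(iii) In the setting of (ii), if $\epsilon\ge0$, there is a coating $d$ such that $s(\mu,0,\delta+d)=s(\mu,\epsilon,\delta)$.*

*Proof.* For (i), solve $Wd=W(\delta'-\delta)$ by Theorem 2.5. For (ii), condition (8) gives a measurable $\psi$ with $b=s_0e^{-R\mu}(1+v_0e^{-R\epsilon}\cos\psi)$, and we solve $Wd=e^{i(\psi-\phi_0)}\overline{W\delta}$. For (iii), note that $b=s(\mu,\epsilon,\delta)$ satisfies (8) with $\epsilon$ replaced by $0$. ∎

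Condition (8) is clearly necessary, and it involves each line separately. With one exposure per line, the continuum problem is therefore underdetermined even when every line is measured. If $\delta$ is bounded below by a positive constant on $B$, the coated objects can be taken positive as well.

**Remark 2.8.** The computations in [1] replace $P\delta$ by a finite difference of $R\delta$. A difference quotient with step $h$ is the average of $P\delta$ over an interval of length $h$, and it converges to $P\delta$ in $L^1$ as $h\to0$. For $\mu,\epsilon\ge0$, the identities of Corollary 2.7 therefore hold for difference quotients up to an $L^2$ error that tends to zero with $h$. The same is true of the examples in Section 4.2. We do not claim exact identities for a fixed step or a fixed pixel grid.

## 3. Related work

Joint reconstruction of the three images directly from intensities was proposed by Ritter et al. [3] and developed into a single-shot method by von Teuffenbach et al. [4]. Phase wrapping is a recognized source of artifacts in grating tomography [5], and one remedy uses measurements at several energies [6].

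The closest mathematical results concern the Radon transform without the derivative. Beckmann, Bhandari and Krahmer [7] prove that the modulo Radon transform is injective on functions whose projections are continuous and vanish at infinity, and they give recovery algorithms for band-limited data. Fannjiang [8] proves uniqueness of tomographic phase unwrapping for discrete objects under Itoh's condition. Maretzke [9] proves uniqueness in near-field phase contrast tomography when wrapping is absent. These works give sufficient conditions for uniqueness. We are not aware of a published description of the range of $W$, or of a stability estimate modulo its kernel.

The construction in Section 2 borrows from several sources. Adding corrugations of increasing frequency to remove a defect is Nash's method [10]. Iterations that reach a prescribed function almost everywhere appear in Aleksandrov's construction of inner functions [11] and, up to a small exceptional set, in Alberti's Lusin theorem for gradients [12]. The conclusion resembles Falconer's theorem on sets with prescribed projections [13], where shadows are prescribed instead of phases. Lemma 2.1 is a stationary phase form of the familiar fact that an oscillation is seen by the lines tangent to its wave fronts.

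In Section 4, Lemma 4.1 quantifies the fact that integer-valued $H^{1/2}$ functions are constant [14]. Combining moment conditions with Hankel determinants, as we do in Theorem 4.2, is an idea used by Boman for Radon transforms supported on hypersurfaces; see [15]. The compactness argument in Theorem 4.3 is the standard one for the residual method [16].

## 4. Application: regularization by the discrepancy principle

The data cannot distinguish $\delta$ from $\delta+g$ for $g\in\mathcal G$, so the choice is made entirely by $\Psi$. We first give two classes in which there is nothing to choose, and then turn to total variation.

### 4.1. Uniqueness and convergence

**Lemma 4.1.** *There is a constant $C$ with the following property. If an image $g\in H^1(\mathbb R^2)$ satisfies $\|Wg-1\|_2\le r$ with $0<r<1$, then*
$$
\|Pg\|_1\le C\,\frac{1+\|\nabla g\|_{L^2}^2}{\log(1/r)} .
$$
*In particular, the only ghost in $H^1(\mathbb R^2)$ is zero.*

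*Proof.* In this proof the norms are taken on $(0,\pi)\times\mathbb R$. Write $Pg=2\pi n+w$, where $n$ is integer-valued, $|w|\le\pi$, and both vanish for $|p|\ge1$. Then $\|w\|_2\le\pi r/2$.

Let $\Delta_h$ be the difference in $p$ with step $h\in(0,1]$. A shift by $\lceil2/h\rceil h$ moves the support of $n$ off itself, so $2\|n\|_1\le\lceil2/h\rceil\,\|\Delta_hn\|_1$. Since $\Delta_hn$ is integer-valued,
$$
\tfrac23h\|n\|_1\le\|\Delta_hn\|_1\le\|\Delta_hn\|_2^2\le\|\Delta_hPg\|_2^2+r^2 .
$$
The Fourier slice theorem gives $\int_0^\infty\|\Delta_hPg\|_2^2\,h^{-2}dh=2\pi^2\|\nabla g\|_{L^2}^2$. Dividing the previous inequality by $h^2$ and integrating over $(r^2,1)$, we obtain
$$
\tfrac43\|n\|_1\log(1/r)\le2\pi^2\|\nabla g\|_{L^2}^2+1 .
$$
Together with $\|w\|_1\le Cr\le C/\log(1/r)$, this proves the estimate. For a ghost, let $r\to0$ and use (3). ∎

Images with edges are not in $H^1$, and their phase can be unbounded. For example, $P\mathbf 1_B=-2p/\sqrt{1-p^2}$. Such images are nevertheless determined within their own class.

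We call an image *piecewise smooth* if it is a finite sum $\sum_jf_j\mathbf 1_{\Omega_j}$ with $f_j\in C^1(\mathbb R^2)$ and open sets $\Omega_j\subset B$. The boundary of each $\Omega_j$ must consist of finitely many compact embedded $C^2$ arcs that meet only at their endpoints. Boundaries of different sets may intersect arbitrarily.

**Theorem 4.2.** *Piecewise smooth images belong to $X$, and $W$ is injective on them.*

*Proof.* Let $g$ be piecewise smooth. Its gradient $Dg$ is the sum of a bounded function and a measure with bounded density on the arcs. The distribution $Pg(\theta,\cdot)$ is the image of the measure $e_\theta\cdot Dg$ under $z\mapsto z\cdot e_\theta$.

Apply Sard's theorem to the tangent directions of the arcs. For almost every $\theta$, only finitely many lines $(\theta,p)$ are tangent to an arc or pass through an endpoint. For these $\theta$, the image measure has a density that is continuous outside a finite set. Its $L^1$ norm is at most the total mass of $Dg$. Hence $g\in X$.

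The class is a vector space, so it remains to show that a piecewise smooth ghost $g$ is zero. For almost every $\theta$, the function $Pg(\theta,\cdot)$ is then a step function. Denote its jumps by $2\pi m_j$, at distinct points $p_j$. The $m_j$ are integers with sum zero. Let $n(\theta)$ be the sum of the positive ones. The Fourier slice theorem gives
$$
\rho^2|\hat g(\rho e_\theta)|\le4\pi n(\theta)\qquad(\rho\in\mathbb R). \tag{9}
$$

We show that $n(\theta)$ is essentially bounded. By (4), each power sum $\sum_jm_jp_j^k$ agrees almost everywhere with a trigonometric polynomial in $\theta$. The same then holds for the coefficients $c_k(\theta)$ in the expansion at infinity
$$
\prod_j(\zeta-p_j)^{m_j}=\exp\Big(-\sum_{k\ge1}\frac{\sum_jm_jp_j^k}{k\zeta^k}\Big)=1+\sum_{k\ge1}c_k(\theta)\zeta^{-k}.
$$
By Kronecker's theorem [17], the rank of the Hankel matrix $(c_{k+l-1})_{k,l\ge1}$ equals the number of poles of this rational function, counted with multiplicity. That number is $n(\theta)$.

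For some integer $n$, the set where $n(\theta)\le n$ is not a null set. Every minor of order $n+1$ is a trigonometric polynomial vanishing on that set, so it vanishes identically. Therefore $n(\theta)\le n$ almost everywhere.

By (9), $g\in H^{3/4}(\mathbb R^2)$. In any fixed direction, the restriction of $g$ to almost every line thus lies in $H^{3/4}(\mathbb R)$ and has no jumps. Choose two different directions of the kind provided by Sard's theorem. On almost every line in these directions, $g$ is piecewise $C^1$ with finitely many break points and a uniformly bounded derivative. Having no jumps, it is Lipschitz on these lines with a uniform constant. Hence $g\in H^1(\mathbb R^2)$, and Lemma 4.1 gives $g=0$. ∎

We model the interlaced acquisition of [1] as follows. Take $\phi_1,\phi_2,\phi_3$ as in Lemma 1.1 and an integer $M$. Put $\phi_0=\phi_j$ on
$$
Z_j^M=\{(\theta,p)\in Z:\lfloor M\theta/\pi\rfloor\equiv j\bmod 3\},
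$$
and denote the resulting forward model by $s^M$. It uses one exposure per line, so Corollary 2.7 applies for every $M$. A sufficiently strong penalty still restores convergence.

**Theorem 4.3.** *Let $\nu\ge1$ and*
$$
\Psi(x)=\mathrm{TV}(\mu)+\mathrm{TV}(\epsilon)+\|\delta\|_{H^\nu(\mathbb R^2)}^2, \tag{10}
$$
*with the constraints $\mu,\epsilon\ge0$. Let $x_{ex}$ satisfy these constraints and $\Psi(x_{ex})<\infty$. Suppose that $M_k\to\infty$ and $\|s^{M_k}(x_{ex})-b_k\|_2\le\sigma_k\to0$. Then the corresponding problems (1) have global minimizers $x_k$, and every such sequence converges to $x_{ex}$ in $L^1\times L^1\times H^\nu$.*

*Proof.* Sublevel sets of $\Psi$ are compact in $L^1\times L^1\times H^{1/2}$, and each term of $\Psi$ is lower semicontinuous there. For $\mu,\epsilon\ge0$, the expression (2) is a bounded Lipschitz function of $(R\mu,R\epsilon,P\delta)$. The forward model is therefore continuous into $L^2(Z)$. Since $x_{ex}$ is feasible, minimizers exist and satisfy $\Psi(x_k)\le\Psi(x_{ex})$.

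Let a subsequence converge to $\bar x$, and write $s_j$ for the model with constant reference phase $\phi_j$, $j=1,2,3$. Then $s_j(x_k)\to s_j(\bar x)$ in $L^2(Z)$. Also $\|s^{M_k}(x_k)-s^{M_k}(x_{ex})\|_2\le2\sigma_k$. It follows that
$$
\sum_{j=1}^3\int_{Z_j^{M_k}}|s_j(\bar x)-s_j(x_{ex})|^2\to0 .
$$
The indicator functions of $Z_j^{M_k}$ converge weakly-$*$ to $1/3$. Hence $s_j(\bar x)=s_j(x_{ex})$ for all three $j$, and Lemmas 1.1 and 4.1 give $\bar x=x_{ex}$. So the whole sequence converges.

By lower semicontinuity and $\Psi(x_k)\le\Psi(x_{ex})$, each term in (10) converges to its value at $x_{ex}$. Weak convergence of $\delta_k$ in $H^\nu$ together with convergence of the norms gives strong convergence. ∎

### 4.2. Total variation regularization

Suppose that there is a ghost $g$ with
$$
\Psi(\mu_{ex},\epsilon_{ex},\delta_{ex}+g)<\Psi(\mu_{ex},\epsilon_{ex},\delta_{ex}). \tag{11}
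$$
The object on the left is feasible for (1) whenever $x_{ex}$ is, whatever the number of phase steps. Solutions of (1) then cannot converge to $x_{ex}$ as $\sigma\to0$ in any topology for which $\Psi$ is lower semicontinuous. This also applies to approximate solutions whose objective error tends to zero.

To obtain (11) we use explicit ghosts. For $a>0$ and $r=|z|$, let
$$
G_a(z)=2\operatorname{arcosh}(a/r)=2\int_r^a\frac{dp}{\sqrt{p^2-r^2}}\qquad(r<a),
$$
and let $G_a(z)=0$ otherwise. The function $(p^2-|z|^2)^{-1/2}$ has integral $\pi$ along every chord of the disc $|z|<p$. Therefore
$$
RG_a=2\pi(a-|p|)_+,\qquad PG_a=-2\pi\operatorname{sgn}(p)\mathbf 1_{\{|p|<a\}},\qquad \hat G_a(\xi)=4\pi\frac{1-\cos a|\xi|}{|\xi|^2}.
$$
Every translate of $G_a$ that vanishes outside $B$ is thus a ghost. It lies in $H^\nu$ for all $\nu<1$. It also lies in $W^{1,1}$, since its radial derivative is $-2a/(r\sqrt{a^2-r^2})$ for $r<a$.

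**Theorem 4.4.** *Let $Y$ be the closure of $C_c^\infty(B)$ in $W^{1,1}(\mathbb R^2)$, or in $H^\nu(\mathbb R^2)$ with $0\le\nu<1$.*

*(i) For every continuous, convex, nonconstant function $\Phi:Y\to\mathbb R$, there are $\delta_{ex}\in C_c^\infty(B)$ and $g\in\mathcal G\cap Y$ with $\Phi(\delta_{ex}+g)<\Phi(\delta_{ex})$.*

*(ii) For every $\delta\in C_c^\infty(B)$,*
$$
\inf_{g\in\mathcal G\cap Y}\|c\delta+g\|_Y=o(c)\qquad\text{as }c\to\infty .
$$

*Proof.* Let $\delta\in C_c^\infty(B)$. The convolutions $\delta*G_a/\int G_a$ converge to $\delta$ in $Y$ as $a\to0$. For small $a$, each is a $Y$-valued integral of translates of $G_a$ with compact support in $B$. Hence the linear span of $\mathcal G\cap Y$ is dense in $Y$.

Suppose that (i) fails. By continuity, $\Phi(\delta+g)\ge\Phi(\delta)$ for all $\delta\in Y$ and $g\in\mathcal G\cap Y$. Replacing $(\delta,g)$ by $(\delta+g,-g)$ gives equality. Thus $t\mapsto\Phi(\delta+tg)$ is convex and periodic, hence constant. So $\Phi$ is constant on a dense subspace, a contradiction.

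For (ii), let $\eta>0$ and choose a finite combination of ghosts $g_j\in Y$ with $\|\delta-\sum_jt_jg_j\|_Y\le\eta$. Then $g=-\sum_j\lfloor ct_j\rfloor g_j$ is a ghost, and $\|c\delta+g\|_Y\le c\eta+\sum_j\|g_j\|_Y$. ∎

Part (i) shows that the condition $\nu\ge1$ in Theorem 4.3 is sharp. It also covers total variation and the continuum version of the smoothed total variation used in [1].

One might still expect total variation to work for piecewise constant objects of low contrast. The last theorem shows that exact recovery fails there too. Here TV is either the isotropic or the anisotropic total variation on $\mathbb R^2$.

**Theorem 4.5.** *Let $D\subset B$ be a disc and let $c>0$. There is a nonnegative image $\delta\in X$, vanishing outside $D$, such that*
$$
W\delta=W(c\mathbf 1_D),\qquad \mathrm{TV}(\delta)<\mathrm{TV}(c\mathbf 1_D),\qquad \mathrm{TV}(\delta)\le16\sqrt c\ \mathrm{TV}(\mathbf 1_D).
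$$

*Proof.* Translating or dilating an image only reparametrizes its phase, so we may assume $D=B$. For $0<p<1$ put
$$
y(p)=\frac{cp}{\pi\sqrt{1-p^2}} .
$$
Let $y_k=k+4\sqrt k$, define $r_k\in(0,1)$ by $y(r_k)=y_k$, and set
$$
g=\sum_{k\ge7}(G_1-G_{r_k}),\qquad \delta=c\mathbf 1_B-g .
$$
Since $1-r_k=O(k^{-2})$, the series converges in $L^1(\mathbb R^2)$ and the series of phases converges in $L^1(Z)$. Hence $g$ is a ghost. It is positive in $B$.

*Size of $\delta$.* Let $n(y)=\#\{k\ge7:y_k<y\}$. We claim that $0\le y-n(y)\le6\sqrt y$. This is clear for $y\le y_7<18$. If $y_j<y\le y_{j+1}$ with $j\ge7$, then $n(y)=j-6$ and
$$
0\le y-n(y)\le7+4\sqrt{j+1}\le7+4\sqrt y\le6\sqrt y .
$$
The substitution $q=p^2$ shows that $c=2\int_r^1y(p)(p^2-r^2)^{-1/2}dp$ for $0<r<1$. Therefore
$$
\delta(r)=2\int_r^1\frac{y(p)-n(y(p))}{\sqrt{p^2-r^2}}\,dp .
$$
The same substitution, with $q^{-1/4}\le(q-r^2)^{-1/4}$, gives
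$$
0\le\delta(r)\le6\sqrt{c/\pi}\int_{r^2}^1(1-q)^{-1/4}(q-r^2)^{-3/4}dq=6\sqrt{2\pi c}\le16\sqrt c . \tag{12}
$$

*Monotonicity.* On a compact subinterval of $(0,1)$, each term of $g$ is absolutely continuous, and for large $k$ its derivative is $O(1-r_k)$. We may therefore differentiate term by term. Write $y=y(r)$. For $r<r_k$ we have
$$
1-\frac{y^2}{y_k^2}=\frac{r_k^2-r^2}{r_k^2(1-r^2)} .
$$
Away from the points $r_k$ this gives
$$
g'(r)=\frac{2}{r\sqrt{1-r^2}}\Big[\sum_{k\ge7,\ y_k>y}H(y_k)-n(y)\Big],\qquad H(t)=\frac{t}{\sqrt{t^2-y^2}}-1 .
$$
The bracket is positive when $y<y_7$. Now let $y_j<y<y_{j+1}$ with $j\ge7$. For $k\ge j$, the gaps $y_{k+1}-y_k$ are at most $\Delta=1+2/\sqrt j$. Since $H$ is positive and decreasing,
$$
\sum_{k>j}H(y_k)\ge\frac1\Delta\int_{y_{j+1}}^\infty H(t)\,dt=\frac{y_{j+1}-\sqrt{y_{j+1}^2-y^2}}{\Delta}\ge T-\sqrt{2T},
$$
where $T=y_{j+1}/\Delta$ and we used $y_{j+1}^2-y^2\le2\Delta y_{j+1}$. Furthermore,
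$$
T\ge T_0:=\frac{y_j}{\Delta}=j+\frac{2j}{\sqrt j+2},\qquad j+2\sqrt j-4\le T_0\le(\sqrt j+1)^2 .
$$
The function $T-\sqrt{2T}$ increases for $T\ge1/2$. Hence the sum is at least
$$
j+(2-\sqrt2)\sqrt j-4-\sqrt2>j-6=n(y).
$$
Thus $g$ is increasing and $\delta$ is decreasing in $r\in(0,1)$.

*Conclusion.* The superlevel sets of $\delta$ are concentric discs, and $\mathrm{TV}(\mathbf 1_{rB})=r\,\mathrm{TV}(\mathbf 1_B)$. The coarea formula gives
$$
\mathrm{TV}(\delta)=\mathrm{TV}(\mathbf 1_B)\int_0^1\delta(r)\,dr .
$$
The two bounds now follow from $\delta<c$ and (12). ∎

**Remark 4.6.** Take $x_{ex}=(0,0,c\mathbf 1_D)$, and let $\Psi$ be the sum of the total variations of the three images. Whenever $x_{ex}$ is feasible, every solution of (1) satisfies $\mathrm{TV}(\delta)\le16\sqrt c\,\mathrm{TV}(\mathbf 1_D)$. By the Poincaré inequality, its relative $L^1$ error tends to $1$ as $c\to\infty$, even for exact data. For small $c$ the theorem asserts only that the error does not vanish with the noise.

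## 5. Conclusions and outlook

In the continuum Talbot–Lau model, every measurable pattern is the exact wrapped phase of some object. This remains true under a prescribed modulus of continuity precisely when (5) holds. The wrapped data determine the phase image modulo ghosts, with Lipschitz stability in the norm $\|P\cdot\|_1$. Unwrapping, and separating three images from one exposure per line, therefore both depend on prior information. In problem (1), an $H^1$ penalty on the phase supplies enough of it when the phase steps are finely interlaced. Total variation and weaker Sobolev penalties do not, and this holds regardless of the algorithm used to solve (1).

Two questions remain open. First, there are nonzero ghosts in $C^{1/2}$ and, by Lemma 4.1, none that are Lipschitz. We have not determined the Hölder exponent at which they disappear. Second, Theorem 4.2 shows that edges do not obstruct uniqueness, while Theorem 4.4 rules out every convex penalty that is continuous on $W^{1,1}$. It would be useful to know whether a nonconvex penalty, such as the length of the jump set, makes (1) convergent for piecewise constant objects.
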